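\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Attainable Delays in Sequential Controlled Sensing\\ for Convex Multihypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential controlled sensing when every hypothesis is a finite union of convex sets of observation laws. A deadline on the expected delay is attached to each of the $J$ convex sets, and we ask which deadlines can be met with error probability at most $\alpha$. We give a single-letter criterion that is necessary, and that becomes sufficient when the deadlines are multiplied by a constant times $\log J$. It holds for every $\alpha\le e^{-4}$, arbitrary densities and any finite number of controls, with absolute constants. The factor $\log J$ cannot be removed from it. We also find the exact first-order worst-case delay on each convex set, without regularity assumptions. The policy that achieves these bounds uses a constant threshold, and keeps its guarantees when an adversary moves the law within its convex set at every step.
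\end{abstract}

\section{Introduction}
In sequential controlled sensing, a decision maker picks a sensing action at each step, sees the resulting observation, and eventually stops and names a hypothesis. Searching for an anomalous data stream, selecting the best arms of a bandit and ordering diagnostic tests all have this form. The basic question is how long this must take when the probability of a wrong decision may not exceed $\alpha$.

Deshmukh, Bhashyam and Veeravalli \cite{dbv} studied hypotheses that are finite unions of convex sets. Their lower bound on the expected delay is roughly $\log(1/\alpha)/D^*$, where $D^*$ is Chernoff's max--min divergence, and they noted that it is valid at every $\alpha$ and for general distributions. Their matching upper bound concerns a fixed exponential family model as $\alpha\to0$. At a given $\alpha$ the lower bound can be far from the truth. For anomaly detection it stays bounded as the number of streams grows, although the anomaly has to be found before it can be confirmed.

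We determine the attainable delays at a given $\alpha$, up to the logarithm of the number of convex sets. Two changes to Chernoff's bound are needed. First, it must also be imposed at laws that belong to no hypothesis, whenever these cannot be told apart in time from the laws that carry a deadline. Second, the Kullback--Leibler (KL) divergence must be replaced by a Hellinger-type divergence whose order depends on $\alpha$. With these changes the bound is attainable, whatever the dimension of the model. When likelihood ratios are bounded, the KL divergence can be kept, and the coefficient of $\log(1/\alpha)$ is exact.

\subsection{Related Work}
The max--min divergence is due to Chernoff \cite{chernoff}. Nitinawarat et al. \cite{nav} attained it for several simple hypotheses, and Naghshvar and Javidi \cite{nj} gave non-asymptotic Bayesian bounds in that case. Garivier and Kaufmann \cite{gk} introduced the tracking policy on which \cite{dbv} builds, and Prabhu et al. \cite{prabhu} treated vector exponential families. Degenne and Serr\'e \cite{ds} recently found the limit as $\alpha\to0$ at a fixed instance of a general dominated model. Their constant is a rate over block designs and can be smaller than Chernoff's.

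At fixed $\alpha$, Chen et al. \cite{chen} gave an upper bound for $K$ Gaussian controls with an overhead polynomial in $K$, and showed that an overhead of order $K/D^*$ is sometimes unavoidable. Degenne et al. \cite{dkm} and Poiani et al. \cite{poiani} gave finite-$\alpha$ bounds for asymptotically optimal policies. The remainders in these bounds grow with $K$ and are not matched problem by problem.

Without control, dimension-free tests between convex sets go back to Le Cam and Birg\'e; see \cite{lecam}. Juditsky and Nemirovski \cite{jn} built nearly optimal sequential tests for unions of convex sets. Pensia et al. \cite{pjl} characterized the sample size of a simple binary test by a divergence whose order depends on the error level, and we borrow this idea. Binary tests against an adversary who moves within convex sets were studied in \cite{bhlp,modak}.

The closest work is that of Chen and Rakhlin \cite{cr}, which extends the decision-estimation coefficient of \cite{fgh}. They bound the worst-case risk at a fixed horizon from both sides, using reference models and the Hellinger distance. Their adversary is confined to one of finitely many sets, and the logarithm of the number of sets separates the bounds. For one common deadline and a constant error level, Theorem~\ref{thm:main} below is essentially contained in their work. What is new here is the dependence on $\alpha$, its exact coefficient, and the treatment of separate deadlines. References outside the model appear earlier in the extended teaching dimension \cite{hegedus}. Our policy chooses the design and the test statistics jointly so as to control a potential, as in exploration by optimization \cite{lg}. The statistics are e-variables in the sense of \cite{safe}.

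\subsection{Paper Outline}
Section \ref{sec:model} sets up the problem, and Section \ref{sec:lb} gives the lower bound. Section \ref{sec:results} states the theorems and two applications. Section \ref{sec:policy} describes the policy, and Section \ref{sec:example} shows that the factor $\log J$ is needed. Appendix \ref{app:A} proves the lower bounds, Appendix \ref{app:B} the upper bounds, and Appendix \ref{app:C} the result for exponential families.

\section{Problem Model}\label{sec:model}
\subsection{Channels and divergences}
Let $\mathcal U$ be a set of $K$ controls, and let $\mathcal P$ be the set of distributions on $\mathcal U$, called \emph{designs}. A \emph{channel} $P=(P_u)_{u\in\mathcal U}$ specifies the law of the observation under each control. All laws have densities, written in lower case, with respect to a probability measure $\mu$ on a measurable space $\mathcal Y$. Convex combinations of channels use the same weights for every control.

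We write $D$ for the KL divergence and, for $0<s<1$,
\begin{equation}
H_s(R_u\|P_u)=1-\int r_u^{1-s}p_u^{s}\,d\mu,\qquad H=H_{1/2}.
\end{equation}
These divergences are convex in $P_u$. The map $s\mapsto H_s$ is concave with values in $[0,1]$, so $H_s/s$ is nonincreasing and $H_s/(1-s)$ is nondecreasing. Together with $1-e^{-x}\le x$, this gives
\begin{equation}\label{eq:compare}
H_s\le sD,\qquad 2sH\le H_s\le 2H\qquad(0<s\le 1/2).
\end{equation}
For a set $\mathcal B$ of channels, let
\begin{equation}\label{eq:dual}
H_s(R,\mathcal B)=\sup_{\bm q\in\mathcal P}\inf_{P\in\mathcal B}\sum_u q_uH_s(R_u\|P_u)
=\inf_\pi\max_u\sum_{P}\pi(P)H_s(R_u\|P_u).
\end{equation}
Here $\pi$ ranges over finitely supported distributions on $\mathcal B$, and the equality is the minimax theorem in $\mathbb R^K$. We define $D(R,\mathcal B)$ in the same way, and use its second form only when the divergences are finite. These quantities equal $\infty$ if $\mathcal B$ is empty.

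\subsection{Problem setup}
We are given nonempty convex sets of channels $\Gamma_1,\dots,\Gamma_J$, called \emph{pieces}. Piece $j$ has a label $m(j)$, and at least two labels occur. Hypothesis $m$ is the union $\Theta_m$ of the pieces with label $m$. We write $\Theta_{-m}$ for the union of the other pieces, and $\Theta$ for the union of all pieces. Pieces need not be closed or finite-dimensional, and they may overlap. Sets defined by moment constraints and contamination neighbourhoods are examples. Convexity in the natural parameter, as in \cite{dbv}, is treated in Theorem~\ref{thm:exp}.

A policy chooses controls $U_1,U_2,\dots$, possibly at random, and sees observations $Y_1,Y_2,\dots$. It stops at a time $\tau$ and outputs a label $\hat m$. Throughout,
\[
L=\log(1/\alpha)\ge4 .
\]
Each piece has a \emph{deadline} $t_j\in(0,\infty]$, and $\Theta[x]$ denotes the union of the pieces with $t_j\le x$.

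\begin{definition}[Attainable deadlines]
The vector $\bm t$ is \emph{attainable} if some policy satisfies, for every $j$ and every $P\in\Gamma_j$,
\begin{equation}\label{eq:attain}
\PP_P[\tau<\infty,\ \hat m\ne m(j)]\le\alpha,\qquad \E_P[\tau]\le t_j .
\end{equation}
It is \emph{attainable under drift} if \eqref{eq:attain} also holds when an adversary picks a new channel from $\Gamma_j$ at each step. The adversary sees the past, but not the control drawn at the current step.
\end{definition}

To ask for a short delay on a convex part of a hypothesis, one adds that part as a further piece. Unlike \cite{dbv}, we do not require stopping on pieces with $t_j=\infty$. For a fixed channel, this requirement can be restored whenever some correct policy always stops: run that policy on a sparse set of time steps, and give each of the two policies the error level $\alpha/2$.

A \emph{selection} is a tuple $\bm P=(P^1,\dots,P^J)$ with $P^j\in\Gamma_j$. It defines a problem with the same labels and deadlines in which every piece is a single channel.

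\section{Lower bound}\label{sec:lb}
For any channel $R$, inside or outside $\Theta$, let
\begin{equation}
D^*(R)=\max_m D(R,\Theta_{-m}),\qquad H^*_s(R)=\max_m H_s(R,\Theta_{-m}).
\end{equation}
If $R\in\Theta_m$, the maximum is attained at $m$, and $D^*(R)$ is the constant of \cite{chernoff,dbv}. We need a change-of-measure inequality for $H_s$.

\begin{lemma}\label{lem:com}
Fix a policy, channels $R$ and $P$, an integer $n\ge0$, $s\in(0,1)$ and $\rho>1$. Let $\mathcal E$ be an event determined by time $\tau\wedge n$, and let $N_u$ be the expected number of uses of control $u$ up to that time under $R$. There are $a,b\in[0,1]$ with $a\ge\PP_R[\mathcal E]-1/\rho$ and $b\le\PP_P[\mathcal E]$ such that
\begin{equation}
\rho^s\sum_uN_uH_s(R_u\|P_u)\ \ge\ h_s(a,b):=1-a^{1-s}b^s-(1-a)^{1-s}(1-b)^s .
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:lb}
If $\bm t$ is attainable, then for every channel $R$ and every $x>0$,
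\begin{equation}\label{eq:lb}
x\max\bigl\{H^*_{1/L}(R),\ H(R,\Theta[x])\bigr\}\ \ge\ 10^{-3}.
\end{equation}
This does not require the pieces to be convex.
\end{proposition}

Both are proved in Appendix \ref{app:A}. To interpret \eqref{eq:lb}, run the policy under $R$ for about $x$ steps. If it stops, it has rejected every hypothesis but one at level $\alpha$, which takes about $1/H^*_{1/L}(R)$ steps. If it continues, it has rejected at a constant level every channel whose deadline has passed, which takes about $1/H(R,\Theta[x])$ steps.

For $R\in\Gamma_j$ and $x=t_j$ the second term vanishes. By \eqref{eq:compare} we then recover the bound of \cite{dbv}, up to a constant. Other references give additional constraints, and we show next that nothing more is needed.

\section{Overview of results}\label{sec:results}
Define
\begin{equation}
I_\alpha(\bm t)=\inf_{R\in\conv\Theta}\ \inf_{x>0}\ x\max\bigl\{H^*_{1/L}(R),\ H(R,\Theta[x])\bigr\}.
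\end{equation}
Since $I_\alpha(\lambda\bm t)=\lambda I_\alpha(\bm t)$, the following theorem determines the set of attainable deadlines up to a factor of order $\log J$.

\begin{theorem}[Attainable deadlines]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $\bm t$ is attainable, then $I_\alpha(\bm t)\ge10^{-3}$.
\item[(b)] If $I_\alpha(\bm t)\ge180\log J$, then $\bm t$ is attainable under drift.
\end{enumerate}
\end{theorem}

The proof also shows that, up to the same factor, a convex problem is no harder than its simple subproblems.

\begin{corollary}\label{cor:sel}
If $\bm t$ is attainable for every selection, then $(1.8\cdot10^5\log J)\,\bm t$ is attainable under drift for the original pieces.
\end{corollary}

As $\alpha\to0$ we obtain the exact constant. Let
\begin{equation}
d_j=\lim_{s\downarrow0}\ \inf_{P\in\Gamma_j}\frac{H_s^*(P)}{s}\ \in[0,\infty].
\end{equation}
The limit exists by monotonicity.

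\begin{theorem}[Exact first-order delay]\label{thm:first}
\leavevmode
\begin{enumerate}
\item[(a)] If $\bm t$ is attainable and $t_j<\infty$, then $t_jd_j\ge(1-\alpha)L-\log2$.
\item[(b)] Fix $v_j\in(0,d_j)$ for each $j$ with $d_j>0$. Put $t_j=L/v_j$ for these $j$, and $t_j=\infty$ for the others. Then $\bm t$ is attainable under drift for all sufficiently small $\alpha$.
\end{enumerate}
\end{theorem}

Thus the optimal worst-case delay on $\Gamma_j$ is $(1/d_j+o(1))L$, simultaneously for all $j$, with or without drift. The constant $d_j$ can be smaller than $\inf_{\Gamma_j}D^*$. For example, take one control, $\Gamma_1=\{\mathrm{Ber}(p):p>0\}$ and $\Gamma_2=\{\mathrm{Ber}(0)\}$. Then $D^*=\infty$ on $\Gamma_1$, but $d_1=0$.

Under a regularity condition the exact coefficient holds uniformly over problems. We say that $\bm t$ satisfies $\mathsf C(a,b)$ if, for all $R\in\conv\Theta$ and $x>0$,
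\begin{equation}
xD^*(R)\ge a\qquad\text{or}\qquad xD(R,\Theta[x])\ge b .
\end{equation}

\begin{theorem}[Exact coefficient at finite $\alpha$]\label{thm:sharp}
Suppose that $p_u\le e^\beta p'_u$ for all $P,P'\in\Theta$ and $u\in\mathcal U$. Then $d_j=\inf_{\Gamma_j}D^*$. For every $\delta\in(0,1)$ there is a constant $c$, depending only on $\delta$ and $\beta$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\bm t$ is attainable, it satisfies $\mathsf C\bigl((1-\delta)L-c\log J,\ 1/c\bigr)$.
\item[(b)] If $\bm t$ satisfies $\mathsf C\bigl((1+\delta)L+c\log J,\ c\log J\bigr)$, it is attainable under drift.
\end{enumerate}
\end{theorem}

We now turn to the model of \cite{dbv}. Control $u$ produces an observation from a nondegenerate one-parameter exponential family with natural parameter $\theta_u$. The pieces are convex sets of vectors $\bm\theta$, and $\conv\Theta$ in $\mathsf C(a,b)$ is taken in the parameter space. We assume that each $\theta_u$ lies in a compact interval in the interior of its natural parameter space.

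\begin{theorem}[Exponential families]\label{thm:exp}
\leavevmode
\begin{enumerate}
\item[(a)] Attainable deadlines satisfy $\mathsf C(L/c,1/c)$, and deadlines that satisfy $\mathsf C\bigl(c(L+\log J),\,c\log J\bigr)$ are attainable. The constant $c$ depends only on the families and intervals that occur, and not on $K$.
\item[(b)] For Gaussian observations of unit variance, Theorem \ref{thm:sharp}(a) holds with $c$ depending only on $\delta$. With such a $c$, the condition of Theorem \ref{thm:sharp}(b) implies that $(t_j+K)_j$ is attainable.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:exp} makes no claim about drift, and it gives the exact coefficient only for Gaussians. We illustrate the results on the two problems considered in \cite{dbv}.

\begin{enumerate}
\item \emph{Best arms with drifting means.} Take Bernoulli arms with means in a compact subinterval of $(0,1)$. The mean vectors with a given set of $k$ strictly best arms form a convex set of channels. Add any finite collection of convex subsets of these sets as further pieces. By Theorems \ref{thm:first} and \ref{thm:sharp}, one policy attains Chernoff's constant at the hardest point of every piece, even if the means move arbitrarily within that piece. It remains correct under any movement that preserves the set of best arms.

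\item \emph{Anomaly detection.} Let $K\ge3$ streams follow one exponential family with parameters in $[-1,1]$. Under hypothesis $m$, all streams but $m$ share an unknown parameter, and stream $m$ differs from it. We ask for expected delay at most $t_m$ when the difference is at least $\Delta_m\in(0,1]$ in absolute value. This uses $4K$ pieces. Let $S_m=\sum_{k:t_k\le t_m}\Delta_k^{-2}$. Then, for a constant $c$,
\begin{equation}\label{eq:anomaly}
t_m\ge\frac1c\Bigl(\frac{L}{\Delta_m^2}+S_m\Bigr)\ \ \forall m\ \text{ is necessary},\qquad
t_m\ge c\Bigl(\frac{L}{\Delta_m^2}+S_m\log K\Bigr)\ \ \forall m\ \text{ is sufficient}.
\end{equation}

To see this, apply Theorem \ref{thm:exp}(a), noting that divergences are comparable to squared parameter differences. The reference with $\theta_m=\Delta_m$ and all other coordinates zero gives the term $L/\Delta_m^2$. The reference $\bm0$ has $D^*(\bm0)=0$ and $D(\bm0,\Theta[t_m])=O(1/S_m)$, which gives the term $S_m$. This reference lies on the diagonal line that \cite{dbv} removes from every hypothesis.

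For sufficiency, fix a reference $\bm\eta$ and $x>0$. Suppose that some $m$ with $t_m\le x$ has $|\eta_m-\eta_u|>\Delta_m/2$ for all $u\ne m$. Sample stream $m$ and two others equally. Under any other hypothesis, one of the two has the same parameter as $m$, so $D^*(\bm\eta)=\Omega(\Delta_m^2)$. Otherwise, every $m$ with $t_m\le x$ has a partner $u\ne m$ with $|\eta_m-\eta_u|\le\Delta_m/2$. Giving weight $\Delta_m^{-2}$ to each such $m$ and to its partner shows that $D(\bm\eta,\Theta[x])=\Omega\bigl(1/\sum_{m:t_m\le x}\Delta_m^{-2}\bigr)$. This proves \eqref{eq:anomaly}.
\end{enumerate}

\section{Proposed policy}\label{sec:policy}
Let $\ell=1+5\log J$. The policy has three parameters,
\begin{equation}\label{eq:params}
s\in(0,\tfrac12],\qquad \epsilon\in(0,\tfrac12],\qquad \Lambda\ge\frac{sL+\ell}{1-\epsilon}.
\end{equation}
A \emph{move} consists of a design $\bm q$ and measurable functions $e_1,\dots,e_J$ on $\mathcal U\times\mathcal Y$, bounded away from $0$ and $\infty$, such that
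\begin{equation}\label{eq:move}
\sum_uq_u\int e_j(u,y)\,dP_u(y)\le1\qquad\text{for all $j$ and all } P\in\Gamma_j .
\end{equation}
At time $n$ the policy chooses a move $(\bm q^{(n)},\bm e^{(n)})$ and draws $U_n$ from $\bm q^{(n)}$. Piece $i$ is \emph{active} at time $n$ if $n>\epsilon t_i$. The evidence against piece $j$ collected while $i$ has been active is
\begin{equation}
E_{ij}(n)=\prod_{\epsilon t_i<k\le n}e_j^{(k)}(U_k,Y_k).
\end{equation}

\subsection{Stopping time}
The policy stops when the evidence collected for some piece rules out all pieces with other labels:
\begin{equation}\label{eq:stop}
\tau=\inf\Bigl\{n:\ \max_i\ \min_{j:\,m(j)\ne m(i)}E_{ij}(n)\ge J/\alpha\Bigr\}.
\end{equation}

\subsection{Decision}
The decision is $\hat m=m(i)$, where $i$ attains the maximum in \eqref{eq:stop}. Under any drift within $\Gamma_j$, condition \eqref{eq:move} makes each $E_{ij}$ a nonnegative supermartingale starting at $1$. An error requires one of them to reach $J/\alpha$. By Ville's maximal inequality and a union bound over $i$, this has probability at most $\alpha$, however the moves are chosen.

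\subsection{Control Law}
Let $\kappa_i(n)=\Lambda/\max\{t_i,n\}$. For pairs with $m(i)\ne m(j)$, define
\begin{equation}
W_{ij}(n)=\left(\frac{\exp\bigl(\sum_{\epsilon t_i<k\le n}\kappa_i(k)\bigr)}{E_{ii}(n)^{1-s}\,E_{ij}(n)^{s}}\right)^{1/2},\qquad
W(n)=\sum_{m(i)\ne m(j)}W_{ij}(n).
\end{equation}
At time $n$ the policy chooses a move for which
\begin{equation}\label{eq:law}
W(n)\le W(n-1)\qquad\text{for every possible value of }(U_n,Y_n).
\end{equation}
The numerator of $W_{ij}$ grows on a fixed schedule. To keep $W_{ij}$ bounded, the policy must therefore gather evidence against $i$ or against $j$. If $i$ is the true piece, only the second can continue for long.

Finding a move that satisfies \eqref{eq:law} is a convex feasibility problem in the variables $q_u$ and $q_ue_j(u,\cdot)$. The next lemma reduces its feasibility to simple hypotheses. For a probability vector $\bm w=(w_{ij})$ on pairs and a selection $\bm P$, let
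\begin{equation}
\Phi_u=\Bigl(\sum_{i,j}w_{ij}\sqrt{(p^i_u)^{1-s}(p^j_u)^{s}}\Bigr)^2,\qquad G(\bm w,\bm P)=1-\min_u\int\Phi_u\,d\mu .
\end{equation}

\begin{lemma}\label{lem:step}
If $0\le\gamma<\inf_{\bm P}G(\bm w,\bm P)$, there is a move such that
\begin{equation}\label{eq:step}
\sum_{i,j}w_{ij}\,e_i^{-(1-s)/2}e_j^{-s/2}\le\sqrt{1-\gamma}\qquad\text{everywhere on }\mathcal U\times\mathcal Y .
\end{equation}
\end{lemma}

All our upper bounds follow from one proposition. Let
\begin{equation}
V_s(R)=\min_m\Bigl\{\frac1{H_s(R,\Theta_{-m})}+\frac2{H(R,\Theta_{-m})}\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:ub}
Suppose that, in the problem defined by each selection, all $R\in\conv\Theta$ and $x>0$ satisfy
\begin{equation}\label{eq:star}
\Lambda V_s(R)\le(1-\epsilon)x\qquad\text{or}\qquad xH(R,\Theta[x])\ge2\Lambda/\epsilon^2 .
\end{equation}
Then moves satisfying \eqref{eq:law} can always be chosen, in a measurable way, and the policy attains $\frac{\Lambda}{\Lambda-1}\bm t$ under drift.
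\end{proposition}

Passing to a selection only increases the quantities in \eqref{eq:dual}. It is therefore enough that \eqref{eq:star} hold for the original pieces.

\section{An example}\label{sec:example}
We show that $\log J$ in Theorem \ref{thm:main}(b) cannot be replaced by a quantity of smaller order, at any $\alpha\le e^{-4}$, even with two hypotheses. Let $k\ge6$ be even and $\mathcal U=\mathbb F_2^k$. For each $z\in\mathbb F_2^k$, take the piece consisting of the single channel that answers control $u$ with the bit $\langle u,z\rangle$. Its label is $g(z)=z_1z_2+z_3z_4+\dots+z_{k-1}z_k$. Thus $J=2^k$. Give every piece the same deadline $t$.

For a reference $R$, let $\phi_z$ be the probability that $Y\ne\langle U,z\rangle$ under the uniform design. Distinct $z$ and $z'$ disagree on half the controls, so $\phi_z+\phi_{z'}\ge1/2$. Hence at most one $z$ has $\phi_z<1/4$. Since $1-a^{1-s}\ge(1-a)/2$ for $a\in[0,1]$ and $s\le1/2$, we get $H^*_{1/L}(R)\ge1/8$. Therefore $I_\alpha(\bm t)\ge t/8$.

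Suppose that $\bm t$ is attainable, and draw $z$ uniformly. By Markov's inequality, the policy outputs $g(z)$ within $n=\lfloor4t\rfloor$ steps with probability at least $3/4-\alpha\ge2/3$. Given at most $n$ answers, $z$ is uniform on an affine subspace of codimension at most $n$. Every Fourier coefficient of $(-1)^g$ has modulus $2^{-k/2}$, so the mean of $(-1)^g$ on that subspace has modulus at most $2^{n-k/2}$. It follows that $2^{n-k/2}\ge1/3$, and so $4t>k/2-2$. The deadline $t=(k-4)/8$ is thus not attainable, although $I_\alpha(\bm t)\ge(\log_2J-4)/64$.

\appendices
\section{}\label{app:A}
\begin{proof}[Proof of Lemma \ref{lem:com}]
Under $R$, the process $Z_k=\prod_{l\le k}p_{U_l}(Y_l)/r_{U_l}(Y_l)$ is a nonnegative supermartingale. Let $\sigma$ be the minimum of $\tau\wedge n$ and the first time that $Z_k>\rho$. Given the past and $U_k$, the mean of $Z_k^s$ is $Z_{k-1}^s\bigl(1-H_s(R_{U_k}\|P_{U_k})\bigr)$. Hence
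\[
1-\E_R[Z_\sigma^s]=\E_R\sum_{k=1}^{\sigma}Z_{k-1}^sH_s(R_{U_k}\|P_{U_k})\le\rho^s\sum_uN_uH_s(R_u\|P_u).
\]
Let $\mathcal E'=\mathcal E\cap\{\max_{k\le\tau\wedge n}Z_k\le\rho\}$, and put $a=\PP_R[\mathcal E']$ and $b=\E_R[Z_\sigma;\mathcal E']$. Ville's inequality gives $a\ge\PP_R[\mathcal E]-1/\rho$. On $\mathcal E'$ we have $\sigma=\tau\wedge n$, so $b\le\PP_P[\mathcal E]$. Since $\E_R[Z_\sigma]\le1$, H\"older's inequality on $\mathcal E'$ and on its complement gives $\E_R[Z^s_\sigma]\le1-h_s(a,b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lb} and Theorem \ref{thm:main}(a)]
We may assume that $\Theta[x]$ is nonempty. Apply Lemma \ref{lem:com} with $n=\lfloor4x\rfloor$ and $\rho=20$. The numbers $N_u$ do not depend on $P$, and their sum is at most $4x$.

Suppose that $\PP_R[\tau>n]\ge1/2$. Every $P\in\Theta[x]$ has $\PP_P[\tau>n]\le1/4$. With $\mathcal E=\{\tau>n\}$ and $s=1/2$ we get $a\ge0.45$ and $b\le0.25$, so
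\[
h_{1/2}(a,b)\ge h_{1/2}(0.45,0.25)>0.02 .
\]
Taking the infimum over $P$ gives $4xH(R,\Theta[x])\ge0.02/\sqrt{20}>1/250$.

Suppose instead that $\PP_R[\tau\le n]>1/2$, and let $m$ be the most probable decision on this event. For $m'\ne m$, the event $\mathcal E=\{\tau\le n,\hat m\ne m'\}$ has probability at least $1/4$ under $R$, and at most $\alpha$ under every $P\in\Theta_{m'}$. With $s=1/L\le1/4$ we get $a\ge1/5$ and $b^s\le1/e$. Hence $a^{1-s}b^s\le5^{1/4}a/e\le0.56a$ and $(1-a)^{1-s}\le1-0.75a$, so $h_s(a,b)\ge0.19a>0.02$. This gives $4xH_{1/L}(R,\Theta_{-m})>1/250$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}(a)]
Fix $\rho>1$ and $R\in\Gamma_j$. For large $n$, the event $\mathcal E=\{\tau\le n,\hat m=m(j)\}$ has probability at least $1-\alpha-1/\rho$ under $R$. Its probability under every $P\in\Theta_{-m(j)}$ is at most $\alpha$. Since $a^{1-s}+(1-a)^{1-s}\le2^s$, we have $h_s(a,b)\ge a(1-\alpha^s)-(2^s-1)$ whenever $b\le\alpha$. Lemma \ref{lem:com} and $\sum_uN_u\le t_j$ give
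\[
\rho^st_jH_s^*(R)\ge(1-\alpha-2/\rho)(1-\alpha^s)-(2^s-1).
\]
Take the infimum over $R\in\Gamma_j$ and divide by $s$. Then let $s\downarrow0$, and finally $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a) and of the formula for $d_j$]
Put $B=\beta+2$. For $R,P\in\conv\Theta$, the function $\lambda=\log(r_u/p_u)$ is bounded by $\beta$ in absolute value, so $e^{-\lambda}-1+\lambda\ge\lambda^2/B$. Integrating gives $\E_{R_u}[\lambda^2]\le BD(R_u\|P_u)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:mgf}
\E_{R_u}[e^{z\lambda}]\le1+(z+Bz^2)D(R_u\|P_u)\qquad(|z|\le1/B).
\end{equation}
Take $z=-s$. Then take $s=1/(2B)$ and use \eqref{eq:compare}. On $\conv\Theta$ this gives
\begin{equation}\label{eq:regular}
H_s\ge s(1-Bs)D\quad(s\le1/B),\qquad H\ge D/(8B).
\end{equation}
Together with $H_s\le sD$, the first inequality shows that $d_j=\inf_{\Gamma_j}D^*$.

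Let $\epsilon=\delta/2$, and suppose that $xD(R,\Theta[x])<\epsilon^2/16$. Put $n=\lfloor(1+\epsilon)x\rfloor$, and continue sampling with any fixed control after $\tau$. By the chain rule, there is $P\in\Theta[x]$ such that the KL divergence between the laws of the first $n$ steps under $R$ and under $P$ is less than $\epsilon^2/8$. Markov's inequality gives $\PP_P[\tau\le n]\ge\epsilon/2$, so Pinsker's inequality gives $\PP_R[\tau\le n]\ge\epsilon/4$. For some label $m$, the event $\mathcal E=\{\tau\le n,\hat m=m\}$ therefore has $\PP_R[\mathcal E]\ge\epsilon/(4J)$.

We now average log-likelihood ratios over alternatives, as in \cite{dk}. Let $D'>D^*(R)$. By \eqref{eq:dual}, some finitely supported $\pi$ on $\Theta_{-m}$ has $\sum_P\pi(P)D(R_u\|P_u)\le D'$ for every $u$. Let
\[
X=\sum_{k\le n}\sum_P\pi(P)\log\frac{r_{U_k}(Y_k)}{p_{U_k}(Y_k)},\qquad z=\epsilon/B .
\]
H\"older's inequality and \eqref{eq:mgf}, applied at each step, give $\E_R[e^{zX}]\le e^{nz(1+\epsilon)D'}$. Jensen's inequality gives $\E_R[e^{-X};\mathcal E]\le\sum_P\pi(P)\PP_P[\mathcal E]\le\alpha$. By H\"older's inequality again,
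\[
\PP_R[\mathcal E]^{1+z}\le\E_R[e^{zX}]\;\E_R[e^{-X};\mathcal E]^z\le\exp\bigl(nz(1+\epsilon)D'-zL\bigr).
\]
Letting $D'\downarrow D^*(R)$, we obtain $(1+\epsilon)^2xD^*(R)\ge L-(1+B/\epsilon)\log(4J/\epsilon)$. This proves (a), because $(1+\epsilon)^{-2}\ge1-\delta$ and $J\ge2$.
\end{proof}

\section{}\label{app:B}
\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $G_0=\inf_{\bm P}G(\bm w,\bm P)$. Choose $\eta\in(0,1)$ with
\[
(1-\eta)^{-1}\sqrt{1-G_0+\eta}+\eta\le\sqrt{1-\gamma},
\]
and let $\bar e=\eta^{-3/s}$. Let $S$ be the set of vectors in $[\eta,\bar e]^J$ that satisfy the inequality in \eqref{eq:step}. Each term in that inequality is the exponential of a convex function, so $S$ is compact and convex.

\emph{Step 1: one selection.} Fix $\bm P$ and a control $u$ that minimizes $\int\Phi_u\,d\mu$. Replace $p_u^j$ by the positive density $\tilde p^j=(1-\eta')p^j_u+\eta'$, and let $\tilde\Phi$ be the resulting function. By dominated convergence we can choose $\eta'\in(0,\eta]$ so that $Z:=\int\tilde\Phi\,d\mu\le1-G_0+\eta$. The functions $\tilde e_j=\tilde\Phi/(Z\tilde p^j)$ satisfy
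\[
\int\tilde e_j\tilde p^j\,d\mu=1,\qquad\sum_{i,j}w_{ij}\tilde e_i^{-(1-s)/2}\tilde e_j^{-s/2}=\sqrt Z .
\]
Let $e_j=\min\{\bar e,\ (1-\eta)^2\tilde e_j+\eta\}$. Since $(1-\eta)p_u^j\le\tilde p^j$, we have $\int e_j\,dP^j_u\le1$. If neither $e_i$ nor $e_j$ equals $\bar e$, then $e_i^{-(1-s)/2}e_j^{-s/2}$ is at most $(1-\eta)^{-1}$ times the same expression in $\tilde{\bm e}$. Otherwise it is at most $\bar e^{-s/2}\eta^{-1/2}=\eta$. Hence $\bm e(y)\in S$ for every $y$. With the design concentrated on $u$, this solves the problem for the selection $\bm P$.

\emph{Step 2: all selections at once.} Let $\mathcal K$ be the set of pairs $(\bm q,\bm f)$ with $\bm q\in\mathcal P$, $\bm f_u\in L^\infty(\mu)^J$, and $\bm f_u(y)\in q_uS$ almost everywhere. This set is convex and bounded. It is weak-$*$ closed, because the last condition is equivalent to
\[
\int_A\langle \bm v,\bm f_u\rangle\,d\mu\le q_u\,\mu(A)\max_{\bm e\in S}\langle \bm v,\bm e\rangle\qquad\text{for all measurable $A$ and all }\bm v\in\mathbb Q^J .
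\]
So $\mathcal K$ is weak-$*$ compact. Consider the continuous linear constraints $\sum_u\int f_{u,j}\,dP_u\le1$, one for each $j$ and each $P\in\Gamma_j$.

Suppose that they have no common solution in $\mathcal K$. By compactness, finitely many of them have none. By separation in finite dimensions, some convex combination of these is violated at every point of $\mathcal K$. Collect the terms with the same $j$ and use the convexity of $\Gamma_j$. This gives a selection $\bm P$ and a probability vector $(\lambda_j)$ with
\[
\sum_j\lambda_j\sum_u\int f_{u,j}\,dP_u^j>1\qquad\text{on }\mathcal K,
\]
which contradicts Step 1. Hence a common solution exists. Put $\bm e(u,\cdot)=\bm f_u/q_u$, using a fixed point of $S$ on the exceptional null sets and when $q_u=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ub}]
Fix a time $n$ at which some piece is active; at earlier times any move satisfies \eqref{eq:law}. Write $\kappa_i=\kappa_i(n)$. Let $\bm w$ be a probability vector on the pairs with $i$ active and $m(i)\ne m(j)$, and put $\bar\kappa=\sum w_{ij}\kappa_i$. Fix a selection, and let
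\[
G=G(\bm w,\bm P),\qquad R=\sum_{i,j}w_{ij}P^i .
\]
In the two claims below, $\Theta_{-m}$, $\Theta[x]$ and $V_s$ refer to this selection.

\begin{claim}\label{claim:gain}
$G\ge1/V_s(R)$. If $\Theta[x]$ is nonempty, then also $G\ge\frac12\,\bm w\{t_i\le x\}\,H(R,\Theta[x])$.
\end{claim}
\begin{proof}
Fix a control $u$ and drop it from the densities. By the Cauchy--Schwarz and Jensen inequalities,
\[
\Phi_u\le\Bigl(\sum w_{ij}(p^i)^{1-s}\Bigr)\Bigl(\sum w_{ij}(p^j)^s\Bigr)\le\sum w_{ij}\,r^{1-s}(p^j)^s .
\]
By the weighted arithmetic--geometric mean inequality, the convexity of the square, and Jensen's inequality,
\[
\Phi_u\le(1-s)\Bigl(\sum w_{ij}\sqrt{p^i}\Bigr)^2+s\Bigl(\sum w_{ij}\sqrt{p^j}\Bigr)^2\le(1-s)\sum w_{ij}\sqrt{rp^i}+s\sum w_{ij}p^j .
\]
Integrating, we find that for every $u$,
\begin{equation}\label{eq:two}
G\ge\sum w_{ij}H_s(R_u\|P^j_u),\qquad G\ge\tfrac12\sum w_{ij}H(R_u\|P^i_u).
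\end{equation}
Both inequalities may be averaged over any design. Keeping only the terms with $t_i\le x$ in the second one proves the second assertion.

For the first assertion, fix a label $m$ and let $\omega=\bm w\{m(i)\ne m\}$. The two labels in a pair differ, so $\bm w\{m(j)\ne m\}\ge1-\omega$. Then \eqref{eq:two} gives $G\ge(1-\omega)H_s(R,\Theta_{-m})$ and $G\ge\omega H(R,\Theta_{-m})/2$. Eliminating $\omega$ and minimizing over $m$ gives $G\ge1/V_s(R)$.
\end{proof}

\begin{claim}\label{claim:rate}
$\bar\kappa\le(1-\epsilon/2)G$.
\end{claim}
\begin{proof}
Let $y>(1-\epsilon)G$ and $x=\Lambda/y$. By Claim \ref{claim:gain}, the first alternative in \eqref{eq:star} fails, so $H(R,\Theta[x])\ge2y/\epsilon^2$. Since $\kappa_i\ge y$ implies $t_i\le x$, Claim \ref{claim:gain} gives
\begin{equation}\label{eq:tail}
\bm w\{\kappa_i\ge y\}\le\epsilon^2G/y<1 .
\end{equation}
Every active piece has $\epsilon\Lambda/n\le\kappa_i\le\Lambda/n$. Thus \eqref{eq:tail} fails at $y=\epsilon\Lambda/n$, which shows that $\epsilon\Lambda/n\le(1-\epsilon)G$. Therefore
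\[
\bar\kappa=\int_0^{\Lambda/n}\bm w\{\kappa_i\ge y\}\,dy\le(1-\epsilon)G+\epsilon^2G\log\frac1\epsilon\le(1-\epsilon/2)G .\qedhere
\]
\end{proof}

\emph{Existence of the move.} Take $w_{ij}$ proportional to $W_{ij}(n-1)e^{\kappa_i/2}$ on the pairs with $i$ active. The other terms of $W$ do not change. So \eqref{eq:law} asks that the left side of \eqref{eq:step} be at most $\sum w_{ij}e^{-\kappa_i/2}$. Claim \ref{claim:rate} holds for every selection, so Lemma \ref{lem:step} applies with $\gamma=\bar\kappa>0$. It gives the bound
\[
\sqrt{1-\bar\kappa}<e^{-\bar\kappa/2}\le\sum w_{ij}e^{-\kappa_i/2}.
\]
The inequality is strict and the move is bounded away from zero, so the same move works in a neighbourhood of $\bm w$. By compactness of the simplex, finitely many moves suffice at time $n$. Choosing the first that works is a measurable rule.

\emph{Delay.} The error bound was proved in Section \ref{sec:policy}. Let the channel drift within a piece $\Gamma_i$ with $t_i<\infty$, and let sampling continue after $\tau$. Condition \eqref{eq:star} with $R=P^i$ and $x=t_i$ shows that $t_i\ge\Lambda\ge2$. For real $y\ge t_i$ and $n=\lfloor y\rfloor$, \eqref{eq:params} gives
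\[
\sum_{\epsilon t_i<k\le n}\kappa_i(k)\ge\int_{\epsilon t_i+1}^y\frac{\Lambda\,dz}{\max\{t_i,z\}}\ge(1-\epsilon)\Lambda-1+\Lambda\log\frac y{t_i}\ge sL+5\log J+\Lambda\log\frac y{t_i}.
\]
If $\tau>y$, then $E_{ij}(n)<J/\alpha$ for some $j$ with $m(j)\ne m(i)$. Since $W_{ij}(n)\le W(0)\le J^2$, it follows that $E_{ii}(n)^{1-s}\ge(y/t_i)^\Lambda$. But $\E[E_{ii}(n)^{1-s}]\le1$ by \eqref{eq:move} and Jensen's inequality. Hence $\PP[\tau>y]\le(t_i/y)^\Lambda$, and integration gives $\E[\tau]\le t_i\Lambda/(\Lambda-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and Corollary \ref{cor:sel}]
Take $s=1/L$, $\epsilon=1/2$ and $\Lambda=4+10\log J$. Then $10\le\Lambda\le16\log J$. By \eqref{eq:compare}, $V_s\le5/H_s^*$, so \eqref{eq:star} holds for any deadlines with $I_\alpha\ge10\Lambda$. We have $I_\alpha(0.9\,\bm t)\ge162\log J\ge10\Lambda$. Apply Proposition \ref{prop:ub} to $0.9\,\bm t$, and note that $\Lambda/(\Lambda-1)\le10/9$.

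Proposition \ref{prop:ub} needs the bound on $I_\alpha$ only for each selection. In the corollary, Theorem \ref{thm:main}(a) supplies it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}(b)]
Choose $\epsilon\in(0,1/4]$, $s_0\in(0,1/2]$ and numbers $v_j'$ such that, whenever $d_j>0$,
\[
(1-2\epsilon)(1-\epsilon)^2v_j'>v_j,\qquad\inf_{P\in\Gamma_j}H^*_{s_0}(P)>s_0v_j' .
\]
Let $\Lambda=\ell/\epsilon$ and $s=(1-2\epsilon)\Lambda/L$. For large $L$ we have $s\le s_0$, and \eqref{eq:params} holds. Since $\Lambda/(\Lambda-1)\le1/(1-\epsilon)$, it suffices to verify \eqref{eq:star} for the deadlines $t_j'=(1-\epsilon)t_j$.

Suppose that the second alternative fails at $(R,x)$. Then $\Theta[x]$ is nonempty, so $x\ge\min_jt_j'$ and $H(R,\Theta[x])=O(1/L)$, uniformly in $R$ and $x$. Averaging one design for each piece shows that
\[
H(R,\Theta[x])\ge J^{-1}\min_{j:\,t_j'\le x}H(R,\Gamma_j).
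\]
By \eqref{eq:dual} and convexity, there are $j$ with $t_j'\le x$ and $P\in\Gamma_j$ such that $\max_uH(R_u\|P_u)=O(1/L)$. For any channel $P'$, H\"older's inequality gives
\[
|H_{s_0}(R_u\|P'_u)-H_{s_0}(P_u\|P'_u)|\le\|r_u-p_u\|_1^{1-s_0}\le\bigl(8H(R_u\|P_u)\bigr)^{(1-s_0)/2}.
\]
So for large $L$ we have $H_{s_0}(R,\Theta_{-m(j)})\ge s_0v_j'$. Monotonicity of $H_s/s$ and \eqref{eq:compare} now give
\[
\Lambda V_s(R)\le\frac{L}{(1-2\epsilon)v_j'}+\frac{4\Lambda}{s_0v_j'}\le(1-\epsilon)t_j'\le(1-\epsilon)x
\]
for large $L$. This is the first alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
For $\epsilon\in(0,1/4]$ take
\[
\Lambda=\ell/\epsilon,\qquad s=\min\Bigl\{\frac{\epsilon}{16B},\ \frac{(1-2\epsilon)\Lambda}{L}\Bigr\},
\]
which satisfy \eqref{eq:params}. By \eqref{eq:regular},
\[
V_s(R)\le\frac1{sD^*(R)}\Bigl(\frac1{1-Bs}+16Bs\Bigr)\le\frac{1+2\epsilon}{sD^*(R)},\qquad H(R,\Theta[x])\ge\frac{D(R,\Theta[x])}{8B}.
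\]
Hence the deadlines $(1-\epsilon)\bm t$ satisfy \eqref{eq:star} as soon as $\bm t$ satisfies $\mathsf C(a,b)$ with
\[
a=\frac{1+2\epsilon}{(1-\epsilon)^2}\Bigl(\frac L{1-2\epsilon}+\frac{16B\ell}{\epsilon^2}\Bigr),\qquad b=\frac{16B\ell}{(1-\epsilon)\epsilon^3}.
\]
Choose $\epsilon$ so that the coefficient of $L$ is at most $1+\delta$, and apply Proposition \ref{prop:ub}.
\end{proof}

\section{}\label{app:C}
We prove Theorem \ref{thm:exp}. Necessity in (a) follows from Proposition \ref{prop:lb} and $H_s\le sD$. For necessity in (b), the proof of Theorem \ref{thm:sharp}(a) needs only the bound $\log\E_{R_u}[e^{z\lambda}]\le(z+Bz^2)D(R_u\|P_u)$. For Gaussians the left side equals $(z+z^2)D(R_u\|P_u)$.

For sufficiency, we simulate new observations whose mean is proportional to $\theta_u$. We then replace each piece by the set of finite mixtures of its simulated channels. To a mixture we attach the corresponding average of the parameter vectors. Since $\Gamma_j$ is convex, this average lies in $\Gamma_j$ for mixtures from piece $j$, and in $\conv\Theta$ for general mixtures. A lower bound on $H_s$ between mixtures, in terms of $D$ between their averages, therefore carries over to the quantities in \eqref{eq:dual}.

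\begin{proof}[Proof of sufficiency in (a)]
We use the unbiased multilevel estimator of Blanchet and Glynn \cite{bg}. Fix a control, and let $T$ be its sufficient statistic. Let $\varphi$ be a smooth, compactly supported function with $\varphi(\E_\theta[T])=\theta$ on the given parameter interval. Draw a level $i\ge1$ with probability $\nu_i\propto2^{-3i/2}$, and take $2^i$ observations. Let $T_1$ be the first value of the statistic, $\bar T$ the mean of all values, and $\bar T',\bar T''$ the means of the two halves. Output
\[
X=\varphi(T_1)+\frac{\varphi(\bar T)-\frac12\varphi(\bar T')-\frac12\varphi(\bar T'')}{\nu_i}.
\]
By Taylor's theorem the numerator is $O(|\bar T'-\bar T''|^2)$, so its second moment is $O(4^{-i})$, uniformly on the interval. Since $\sum_i4^{-i}/\nu_i<\infty$, we have $\E_\theta[X^2]\le\sigma^2$ for a constant $\sigma$. The series for $\E_\theta[X]$ telescopes, and the law of large numbers gives $\E_\theta[X]=\theta$. The expected cost of one output is $c_0=\sum_i2^i\nu_i<\infty$. The laws of $X$ for different $\theta$ are mutually absolutely continuous, so the simulated model is dominated.

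Let $r$ and $p$ be densities of mixtures of such laws, with averages $\eta$ and $\theta$. By the Cauchy--Schwarz inequality,
\[
|\eta-\theta|=\Bigl|\int y\,(\sqrt r-\sqrt p)(\sqrt r+\sqrt p)\,d\mu\Bigr|\le2\sigma\sqrt{2H}.
\]
The KL divergence of the original family is $O((\eta-\theta)^2)$ on the interval. Hence $H\ge D/c_1$ for a constant $c_1$, and $H_s\ge2sD/c_1$ by \eqref{eq:compare}. It follows that $V_s\le2c_1/(sD^*)$.

Take $\epsilon=1/2$, $s=\min\{1/2,\ell/L\}$ and $\Lambda=4\ell$, so that $\Lambda/s\le4L+8\ell$. If $c$ is large enough, the condition $\mathsf C(c(L+\log J),c\log J)$ implies \eqref{eq:star} for the simulated problem with deadlines $\bm t/(2c_0)$. By Proposition \ref{prop:ub}, the policy uses at most $t_j/c_0$ simulated observations on average on $\Gamma_j$. Each level is drawn independently of the past, so by Wald's identity it uses at most $t_j$ real observations on average.
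\end{proof}

\begin{proof}[Proof of sufficiency in (b)]
Split each observation into $N$ independent increments with law $\mathcal N(\theta_u/N,1/N)$. This can be done by randomization, because the law of the increments given their sum does not depend on $\theta_u$. Feed the increments to the policy one at a time. Then $n$ increments require at most $n/N+K$ real observations.

Let $\theta_{\max}$ bound the parameters in absolute value. By Hoeffding's lemma, an increment $Y$ drawn from a mixture with average $\eta$ satisfies
\[
\log\E[e^{zY}]\le\frac{z\eta}N+\frac{z^2(N+\theta_{\max}^2)}{2N^2}\qquad(z\in\mathbb R).
\]
For mixtures $R_u$ and $P_u$ with averages $\eta$ and $\theta$, H\"older's inequality gives
\[
1-H_s(R_u\|P_u)\le\inf_z\ \E_{R_u}[e^{-szY}]^{1-s}\,\E_{P_u}[e^{(1-s)zY}]^{s}\le\exp\Bigl(-\frac{s(1-s)D}{N+\theta_{\max}^2}\Bigr),
\]
where $D=(\eta-\theta)^2/2\le2\theta_{\max}^2$.

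Fix $s$ as in the proof of Theorem \ref{thm:sharp}(b), with $B=2$. For large $N$, the last bound gives $NH_s\ge s(1-2s)D$ and $NH\ge D/16$. These are the inequalities \eqref{eq:regular}, scaled by $N$, and that proof uses no other property of the model. It therefore shows that $N\bm t$ is attainable in the simulated problem. Hence $(t_j+K)_j$ is attainable in the original one.
\end{proof}

\end{document}
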